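# Isotropy in total variation for products of sufficiently many elliptic or GUE matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a product of $m$ independent $N\times N$ complex elliptic Gaussian matrices with arbitrary eccentricity parameters $\kappa_i\in[-1,1]$, so that GUE factors are allowed. We prove that if $m$ is fixed and exceeds an absolute constant, then for large $N$ the law of $Y$ is within total variation distance $N^{-cm}$ of the law of $VY$, where $V$ is Haar distributed on $SU(N)$. Up to this error, the joint law of all eigenvalues and eigenvectors is given by an explicit triangular model. The result follows from a general theorem on unitarily invariant factors that satisfy a centering condition and a Fisher information bound. For every $m\ge3$ and fixed $|\kappa_i|<1$ with $\sum_i(1-\kappa_i^2)>1$, we obtain isotropy with error $O(N^{2-m})$, which is sharp if no $\kappa_i$ vanishes.

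## I. Introduction

The exact theory of products of non-Hermitian random matrices rests on isotropy, that is, on invariance under independent unitary rotations from the left and from the right. Isotropy underlies the joint eigenvalue density of Ginibre products [1], their local limits [2], and the general relation between eigenvalues and singular values [3].

Elliptic matrices are not isotropic. Their products nevertheless have the same limiting eigenvalue density as Ginibre products [4,5]. The free probability counterpart of this fact is that a product of two free even elements is R-diagonal [6]; see [7] for recent macroscopic results. Burda, Spisak and Vivo [8] found that the limiting eigenvector overlap is also independent of the eccentricities, and observed numerically that its density is circularly symmetric. They posed the problem of determining the microscopic eigenvalue and eigenvector statistics of elliptic products. Ipsen [9] asked for the joint eigenvalue density.

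In this paper we show that, for complex matrices, a bounded number of factors produces isotropy at the level of the whole probability law, apart from the phase of the determinant. The number of factors needed depends neither on $N$ nor on the eccentricities. Since the comparison is in total variation, it applies to all statistics jointly and on all scales. It therefore reduces the problems of [8,9], for that many factors, to the isotropic theory.

In the first part we treat the product as a random walk on $SU(N)$, using the Fourier method of Diaconis and Shahshahani [10]. Large representations are controlled by Fisher information, through Stam's averaging argument [11] and the integration by parts of Malliavin calculus [12]. Small representations are controlled by an estimate on the overlap of two replicas and by a character bound, analogous to those known for symmetric groups [13]. In the second part we treat short products by the second moment method, as used for rotationally invariant detection problems [14], and derive the consequences for eigenvalues and eigenvectors.

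## II. Definitions

Matrices are complex and of size $N\times N$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}A^\dagger B$, $\|A\|^2=\langle A,A\rangle$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator norm is $\|\cdot\|_{op}$, and $d_{TV}$ is the total variation distance between laws. The letter $V$ always denotes a Haar element of $SU(N)$, independent of everything else. A quantity is *negligible* if it is $O(e^{-N^c})$ for some $c>0$.

An elliptic matrix with parameter $\kappa\in[-1,1]$ is
$$X=aH+ibH',\qquad a=\sqrt{(1+\kappa)/2},\quad b=\sqrt{(1-\kappa)/2},\tag{1}$$
where $H,H'$ are independent GUE matrices with density proportional to $e^{-N\|H\|^2/2}$. The value $\kappa=0$ gives the Ginibre ensemble and $\kappa=1$ gives the GUE.

A random matrix is *invariant* if it is almost surely invertible and its law is unchanged by unitary conjugation. Fix $K\ge1$ and $0<\gamma\le1$.

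An invariant matrix $X$, with polar decomposition $X=U_X|X|$ and singular values $s_\alpha$, is **centered** if almost surely
$$\#\{\alpha:|\log s_\alpha|>t\}\le KN/t+N^{1-\gamma},\qquad \big|\operatorname{Tr}U_X\,\phi(\log|X|)\big|\le N^{1-\gamma}\tag{2}$$
for all $t>0$ and all $1$-Lipschitz $\phi:\mathbb R\to\mathbb C$ with $|\phi|\le1$. A Haar conjugate of a traceless unitary matrix is centered. So is a Haar conjugate of a Hermitian matrix with symmetric spectrum in $\pm[e^{-K},e^K]$.

An invariant matrix $Z$ is **regular** if there is a traceless random matrix $\xi$, the *score*, such that
$$\mathbb E\,\frac{d}{dt}F(e^{t\Delta}Z)\Big|_{t=0}=\mathbb E\,F(Z)\langle\xi,\Delta\rangle,\qquad \mathbb E\big(\|\xi\|^2-KN^3\big)_+\le e^{-N^\gamma}\tag{3}$$
for all traceless $\Delta$ and smooth compactly supported $F$. Integration in $t$ extends the identity to bounded measurable $F$ with a bounded derivative along the flow. We may replace $\xi$ by $\mathbb E[\xi|Z]$, which is unique. We do so, and the law of $(Z,\xi)$ is then invariant under conjugation.

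## III. Main results

**Theorem 1.** *There are absolute constants $m_0$ and $c>0$ with the following property. Let $m\ge m_0$ and $N\ge N_0(m)$. Let $Y=X_1\cdots X_m$ be a product of independent elliptic matrices with any parameters $\kappa_i\in[-1,1]$. Then*
$$d_{TV}(Y,VY)\le N^{-cm}.$$

The group $SU(N)$ cannot be replaced here by $U(N)$, since a product of GUE matrices has a real determinant. We deduce Theorem 1 from a statement with no Gaussian assumption.

**Theorem 2.** *There are $k_0$ and $c>0$, depending only on $K$ and $\gamma$, with the following property. Let*
$$Y=D_0\,(X_1Z_1)\,D_1\cdots(X_kZ_k)\,D_k,$$
*where all factors are independent and invariant, the $X_j$ are centered and the $Z_j$ are regular. If $k\ge k_0$ and $N\ge N_0(k,K,\gamma)$, then $d_{TV}(Y,VY)\le N^{-ck}$.*

For moderate eccentricities three factors suffice.

**Theorem 3.** *Let $m\ge3$, and let $Y$ be a product of $m$ independent elliptic matrices with fixed parameters $\kappa_i\in(-1,1)$ such that*
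$$\sum_{i=1}^m(1-\kappa_i^2)>1.\tag{4}$$
*Let $V'$ be an independent Haar element of $U(N)$. Then $d_{TV}(Y,V'Y)\le CN^{2-m}$. If no $\kappa_i$ vanishes, the laws of the spectra of $Y$ and $V'Y$ are at distance at least $cN^{2-m}$ for large $N$.*

Condition (4) says that the $m$ limiting ellipses have larger total area than the unit disk. The upper bound also gives $d_{TV}(Y,VY)\le2CN^{2-m}$.

To describe eigenvalues and eigenvectors, write $X_i=Q_iR_i$, with $Q_i$ unitary and $R_i$ upper triangular with positive diagonal. Put
$$R=R_1\cdots R_m,\qquad r_\alpha=R_{\alpha\alpha},\qquad e^{i\vartheta}=\prod_i\det Q_i.$$
Given these, draw $\Phi=\operatorname{diag}(e^{i\varphi_\alpha})$ on the set $\det\Phi=e^{i\vartheta}$, with density proportional to
$$\prod_{\alpha<\beta}\big|r_\alpha e^{i\varphi_\alpha}-r_\beta e^{i\varphi_\beta}\big|^2.\tag{5}$$
Let $\Omega$ be an independent Haar unitary matrix.

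**Corollary 4.** *Assume the hypotheses of Theorem 1 or of Theorem 3.*

*(a) The distance $d_{TV}(Y,\Omega\Phi R\Omega^\dagger)$ is at most $N^{-cm}$ or $CN^{2-m}$, respectively.*

*(b) The spectral radius of $Y$ can be coupled with that of a product of $m$ Ginibre matrices so that they differ by $O(N^{-3/5})$ with probability tending to one.*

Thus, up to the stated error, the eigenvalues are the points $r_\alpha e^{i\varphi_\alpha}$. This extends Kostlan's description of the Ginibre moduli [15]. Jointly with them, all overlaps $O_{\alpha\beta}$ of left and right eigenvectors are those of the triangular matrix $\Phi R$, to which the recursion of [8,16] applies. Part (b) transfers the Gumbel limit of [17], whose fluctuations are on the scale $(N\log N)^{-1/2}$.

## IV. Reduction to a random walk

A *block* is a random pair $(U,M)$ with $U\in SU(N)$, together with a weight $g=g(U,M)\in[0,1]$. We require that the law of $(U,M,g)$ be unchanged when $U$ and $M$ are conjugated by the same unitary matrix. The block represents the factor $UM$.

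Let $\pi_\lambda$ be an irreducible representation of $SU(N)$, with character $\chi_\lambda$ and dimension $d_\lambda$. The trivial one is $\lambda=0$. Define
$$\hat\nu(\lambda)=\mathbb E[g\,\pi_\lambda(U)\,|\,M],\qquad a(\lambda)=\frac{\mathbb E\|\hat\nu(\lambda)\|^2}{d_\lambda}=\frac{\mathbb E[g\,g'\chi_\lambda(U'^\dagger U)]}{d_\lambda}.\tag{6}$$
Here the replica $(U',g')$ is a conditionally independent copy of $(U,g)$ given $M$. Clearly $0\le a(\lambda)\le1$.

**Lemma 1.** *Let $Y$ be a product of independent invariant matrices, of which $l$ are represented by independent blocks. Then*
$$d_{TV}(Y,VY)\le\sum_{j=1}^l\mathbb E(1-g_j)+\Big(\sum_{\lambda\ne0}d_\lambda^2\prod_{j=1}^la_j(\lambda)\Big)^{1/2}.\tag{7}$$

*Proof.* If $B$ is invariant and independent of $(U,M)$, then $BUM$ has the law of $UBM$. Hence $Y$ has the law of $U_l\cdots U_1\mathcal M$, where $\mathcal M$ is the original product with the $U_j$ deleted. It follows that $VY$ has the law of $V\mathcal M$.

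Condition on all the factors of $\mathcal M$. Let $\nu_j$ be the conditional law of $U_j$ multiplied by $g_j$. The law of $U_l\cdots U_1$ dominates $\nu_l*\cdots*\nu_1$, and the missing mass has expectation at most $\sum_j\mathbb E(1-g_j)$.

By Plancherel's formula, the squared $L^2$ distance of this convolution from the multiple of Haar measure with the same mass is $\sum_{\lambda\neq0}d_\lambda\|\hat\nu_l\cdots\hat\nu_1\|^2$. Schur's lemma gives $\mathbb E\hat\nu_j^\dagger\hat\nu_j=a_j(\lambda)\mathbb 1$. By independence, $\mathbb E\|\hat\nu_l\cdots\hat\nu_1\|^2=d_\lambda\prod_ja_j(\lambda)$. The Cauchy–Schwarz inequality completes the proof. ∎

We shall use that $d_\lambda\ge N$ for $\lambda\ne0$, and that
$$\sum_\lambda d_\lambda^{-2}\le C.\tag{8}$$
To see (8), put $n_i=\lambda_i-\lambda_{i+1}$ and argue as in [18]. Weyl's dimension formula and concavity of the logarithm give
$$d_\lambda=\prod_{j<l}\Big(1+\frac{n_j+\dots+n_{l-1}}{l-j}\Big)\ge\prod_i(1+n_i)^{\sum_{j\le i<l}1/(l-j)}\ge\prod_i(1+n_i)^{\log N}.$$
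The sum in (8) is therefore at most $(\sum_{n\ge1}n^{-2\log N})^{N-1}$. This is bounded because $2\log2>1$.

## V. Scores and conditional densities

Give $\mathcal K=\prod_jSU(w_j)$ the metric $|A|^2=\sum_jw_j\|A_j\|^2$. Its Ricci curvature is then $1/2$. By the Bakry–Émery criterion [19, Sec. 4.4], Haar measure satisfies
$$\operatorname{Ent}(f^2)\le4\int|\nabla f|^2,\qquad \mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/(4L^2)}\tag{9}$$
for $f\in H^1$ and real $L$-Lipschitz $F$. In particular, if $\Psi\ge0$ has $\mathbb E\Psi^2\le\sigma^2$ and is $2\sigma/\sqrt w$-Lipschitz with $w\ge1$, then
$$\mathbb E(\Psi^2-4\sigma^2)_+\le C\sigma^2e^{-cw}.\tag{10}$$

**Lemma 2.** *Let $(Q,M)$ be random, with $Q\in\mathcal K$. Suppose that a square integrable random linear form $\zeta$ on the Lie algebra satisfies*
$$\mathbb E\,F_2(M)\frac d{dt}F_1(e^{tA}Q)\Big|_{t=0}=\mathbb E\,F_2(M)F_1(Q)\,\zeta(A)$$
*for all smooth $F_1$ and bounded measurable $F_2$. Then $Q$ has a conditional density $p(\cdot|M)$ with respect to Haar measure, and for $J\ge1$,*
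$$\mathbb P\big(p(Q|M)>e^{16J}\big)\le e^{-J}+J^{-1}\,\mathbb E(|\zeta|^2-J)_+.$$

*Proof.* Put $\bar\zeta=\mathbb E[\zeta|Q,M]$. For almost every $M$, the distributional gradient of the conditional law is $-\bar\zeta$ times that law. This is a finite measure, so the law has a density $p$. Moreover $\nabla p=-p\bar\zeta$ and $\sqrt p\in H^1$.

Set $f^2=p\min(1,pe^{-16J})$ and $I=\int f^2\le1$. Then $|\nabla f|^2\le f^2|\bar\zeta|^2$. On $\{p\ge e^{12J}\}$ we have $\log f^2\ge8J$. On the complement, $f^2$ has integral at most $e^{-4J}$, and $f^2\log f^2\ge-f$. Hence (9) gives
$$8J(I-e^{-4J})-e^{-2J}\le\operatorname{Ent}(f^2)\le4JI+4\int p\,(|\bar\zeta|^2-J)_+.$$
Thus $I\le e^{-J}+J^{-1}\int p(|\bar\zeta|^2-J)_+$. The conditional probability in question is at most $I$. Average over $M$ and apply Jensen's inequality. ∎

**Lemma 3.** *Let $B$ be a product of independent invariant matrices, a fixed number $q$ of which are regular. Then $B$ is represented by a block for which $\mathbb E(1-g)$ is negligible and*
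$$\sum_\lambda d_\lambda^2\,a(\lambda)\le e^{64KN^2/q}.\tag{11}$$

*Proof.* Let $\omega$ be the principal $N$th root of $\det U_B$. Put $U=U_B/\omega$ and $M=\omega|B|$. For $A\in\mathfrak{su}(N)$, multiplying $B$ from the left by $e^{tA}$ replaces $U$ by $e^{tA}U$ and fixes $M$.

By invariance, $e^{tA}B$ has the law of the product in which the $j$th regular factor $Z_j$ is replaced by $e^{tA}Z_j$. This holds for each $j$. Lemma 2 therefore applies on $SU(N)$ with $\zeta(A)=q^{-1}\sum_j\langle\xi_j,A\rangle$, and
$$|\zeta|\le\Psi:=\frac{\|\sum_j\xi_j\|}{q\sqrt N}.$$

Conjugating the $\xi_j$ by independent Haar matrices does not change their joint law. As a function of these matrices, $\Psi$ has mean square $\sigma^2=\sum_j\|\xi_j\|^2/(q^2N)$, because the $\xi_j$ are traceless. It is $2\sigma/\sqrt N$-Lipschitz. By (3) and (10), $\mathbb E(\Psi^2-J)_+$ is negligible for $J=4KN^2/q$.

Take $g=\mathbf 1\{p(U|M)\le e^{16J}\}$. By Plancherel's formula, the left side of (11) equals $\mathbb E\int(gp)^2\le e^{16J}$. ∎

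## VI. Overlap of two replicas

Consider independent matrices $X$ and $Z$, with $X$ centered and $Z$ regular. Let $\omega$ be the principal $N$th root of $\det U_X$, and write
$$XZ=UM,\qquad U=U_X/\omega,\qquad M=\omega|X|Z.\tag{12}$$
The factor $Z$ hides rotations among singular vectors of $X$ whose singular values are close. These rotations move $U$ enough to make two replicas nearly orthogonal.

**Lemma 4.** *There are $\eta_0,c>0$ such that, for large $N$, the pair (12) has a block weight $g$ with $\mathbb E(1-g)$ negligible and*
$$\mathbb E\big[g\,\mathbf 1\{|\operatorname{Tr}U'^\dagger U|>9\eta N\}\big]\le e^{-c\eta^9N^2}\tag{13}$$
*for every dyadic $\eta\in[N^{-\gamma/8},\eta_0]$.*

*Proof.* Fix $\eta$.

*The group of rotations.* Divide $\mathbb R$ into intervals of length $\eta^5$. By averaging over translations, we can place the grid, as a function of the singular values, so that at most $\eta N$ of the numbers $\log s_\alpha$ are within $\eta^6/2$ of a grid point.

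At most $3K\eta^{-6}$ intervals meet $[-K/\eta,K/\eta]$. Among these, retain the ones that contain at least $w=\eta^7N/K$ of the numbers $\log s_\alpha$. Let $P_j$ be the corresponding spectral projections of $|X|$, with ranks $w_j\ge w$. By (2), $P_0=1-\sum_jP_j$ has rank at most $5\eta N$.

We have $\sum_j|\operatorname{Tr}P_jU|=\operatorname{Tr}U_X\phi(\log|X|)$ for a step function $\phi$ with $|\phi|\le1$. Interpolate it linearly near the grid points and apply (2). This gives
$$\sum_j|\operatorname{Tr}P_jU|\le2\eta N+2\eta^{-6}N^{1-\gamma}\le3\eta N.\tag{14}$$

Let $\mathcal K=\prod_jSU(w_j)$ act on the ranges of the $P_j$, and trivially on the range of $P_0$. By invariance we can realize $X$ as $QX_0Q^\dagger$, where $X_0$ is a copy of $X$ and $Q$ is Haar distributed on the group $\mathcal K$ built from $X_0$. Both are independent of $Z$. We condition on $X_0$, and write $U=QU_0Q^\dagger$ and $\Sigma=Q|X_0|Q^\dagger$.

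*The matrix $M$ reveals little about $Q$.* Replacing $Q$ by $e^{tA}Q$ does not change its law. To first order, this changes $M=\omega\Sigma Z$ in the same way as replacing $Z$ by $e^{t\Delta}Z$, where $\Delta=\Sigma^{-1}A\Sigma-A$ is traceless. By (3), the hypothesis of Lemma 2 holds with
$$\zeta(A)=-\langle\xi,\Sigma^{-1}A\Sigma-A\rangle,$$
first for smooth compactly supported $F_2$ and hence for bounded measurable $F_2$.

Singular values in one interval have ratio at most $e^{\eta^5}$. Therefore
$$|\zeta|\le2\eta^5\Psi,\qquad \Psi^2=\sum_jw_j^{-1}\|P_j\xi P_j\|^2.$$
Conjugate $\xi$ by a Haar matrix. Since $\xi$ is traceless, each entry has mean square at most $\|\xi\|^2/(N^2-1)$. So $\Psi$ has mean square at most $\sigma^2=2\|\xi\|^2/N$, and it is $2\sigma/\sqrt w$-Lipschitz.

Put $J=32K\eta^{10}N^2$. Both $w$ and $J$ exceed a positive power of $N$. By (3) and (10), $\mathbb E(|\zeta|^2-J)_+$ is negligible. Lemma 2 shows that the event
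$$G_\eta=\{p(Q|X_0,M)\le e^{16J}\}$$
fails with negligible probability.

*The overlap.* Fix a unitary matrix $U'$. Under Haar measure on $\mathcal K$,
$$\mathbb E\,QU_0Q^\dagger=P_0U_0P_0+\sum_j w_j^{-1}\operatorname{Tr}(P_jU_0)\,P_j.$$
By (14), this matrix has trace norm at most $8\eta N$. The function $Q\mapsto\operatorname{Tr}U'^\dagger QU_0Q^\dagger$ is $2\sqrt{N/w}$-Lipschitz. By (9), its modulus exceeds $9\eta N$ on a set of Haar measure at most $4e^{-c\eta^2Nw}$.

Now draw the replica $U'$ independently of everything else, given $M$. On $G_\eta$ the conditional density of $Q$ is at most $e^{16J}$. Hence
$$\mathbb P\big(G_\eta,\ |\operatorname{Tr}U'^\dagger U|>9\eta N\big)\le4\exp\big(512K\eta^{10}N^2-c\eta^9N^2/K\big).$$
For small $\eta_0$ this is bounded as in (13). Finally take $g=\min_\eta\mathbb P(G_\eta|U,M)$, the minimum being over the $O(\log N)$ dyadic values. Every step commutes with conjugation, so $g$ is a block weight. ∎

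## VII. Product of k pairs

The following bound turns a small trace into a small character. It is proved in Appendix A.

**Proposition 5.** *For every $\beta\in(0,1]$ there is $\delta>0$ such that the following holds for large $N$. If $W\in SU(N)$ and*
$$0<\theta:=N^{-2}\log d_\lambda\le\delta,\qquad|\operatorname{tr}W|\le\theta^\beta,$$
*then $|\chi_\lambda(W)|\le d_\lambda^{1-\beta/5}$.*

*Proof of Theorem 2.* Take $\beta=\gamma/20$, and let $\delta$ be small. Suppose that $1<d_\lambda\le e^{\delta N^2}$, so that $N^{-2}\le\theta\le\delta$. Choose a dyadic $\eta$ with $9\eta\le\theta^\beta<18\eta$. For small $\delta$ and large $N$, this $\eta$ is in the range of Lemma 4, and $c\eta^9\ge\theta$. By (6), (13) and Proposition 5, every block (12) satisfies
$$a(\lambda)\le d_\lambda^{-\beta/5}+d_\lambda^{-1}\le d_\lambda^{-\beta/6}.\tag{15}$$

Put $q=\lceil128K/\delta\rceil$. Form one block as in Lemma 3 from the first $q$ pairs and the factors $D_j$ between them. Form a second one from the next $q$ pairs. Treat each of the other $k'=k-2q$ pairs as a block (12).

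By (11), applied to the two long blocks, the representations with $d_\lambda>e^{\delta N^2}$ contribute at most
$$e^{\delta N^2/2}\cdot e^{\delta N^2/2}\cdot e^{-2\delta N^2}=e^{-\delta N^2}$$
to the sum over $\lambda$ in (7). By (15) and (8), the other nontrivial representations contribute at most $CN^{4-\beta k'/6}$, provided $\beta k'/6\ge4$. The first sum in (7) is negligible. This proves the theorem. ∎

## VIII. Elliptic factors

We show that, after changes of law of size $O(e^{-cN})$ in total variation, one elliptic matrix is centered and a product of $2n$ elliptic matrices is regular. Here $\gamma=1/5$, and $K$ and $n$ are absolute constants. Theorem 1 then follows from Theorem 2 with $k=\lfloor m/(2n+1)\rfloor$.

### A. Centering

Let $\psi$ be $L$-Lipschitz with $\psi(0)=0$. The maps $X\mapsto U_X\psi(|X|)$ and $X\mapsto\psi(|X|)$ are $CL$-Lipschitz in Hilbert–Schmidt norm. This follows by applying the odd and even extensions of $\psi$ to the Hermitian matrix with off-diagonal blocks $X$ and $X^\dagger$. By Gaussian concentration, their traces deviate from their means by more than $u$ with probability at most $4e^{-cu^2/L^2}$. The first trace has mean zero, since $X$ and $-X$ have the same law.

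Put $\mathcal R=(X^\dagger X+t^2)^{-1}$. Gaussian integration by parts in $\mathbb E\operatorname{tr}X\mathcal RX^\dagger$ gives
$$1-t^2\,\mathbb E\operatorname{tr}\mathcal R=\mathbb E\big[(t\operatorname{tr}\mathcal R)^2-\kappa(\operatorname{tr}\mathcal RX^\dagger)^2\big].$$
Taking $\psi(s)=s/(s^2+t^2)$ above, we get $\mathbb E|\operatorname{tr}\mathcal RX^\dagger|^2\le CN^{-2}t^{-4}$. For $t\ge N^{-1/4}$ it follows that $\mathbb E\,t\operatorname{tr}\mathcal R\le C$, and so $\mathbb E\#\{s_\alpha\le t\}\le CtN$.

Outside an event of probability $O(e^{-cN})$ we have $\|X\|_{op}\le5$. The $N^{1/4}$-Lipschitz functions on $[0,5]$ that vanish at zero have an $N^{-1/4}$-net of size $e^{C\sqrt N}$ in the uniform norm. Thus, with probability $1-O(e^{-cN})$, both traces are within $CN^{3/4}$ of their means for all such functions.

On this event $\#\{s_\alpha\le t\}\le CtN$ for all $t\ge N^{-1/4}$. This gives the first condition in (2). For the second, replace $\phi(\log s)$ on $[0,N^{-1/4}]$ by the linear function that vanishes at zero and agrees with it at $N^{-1/4}$. This changes the trace by $O(N^{3/4})$ and produces an $N^{1/4}$-Lipschitz function. So (2) holds with probability $1-O(e^{-cN})$, and conditioning on it preserves invariance.

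### B. Regularity

Let $Z=X_1\cdots X_{2n}$. Multiplication of a factor by $i$ reverses the sign of its parameter and does not affect regularity. We may therefore assume $a\ge1/\sqrt2$ in (1) for every factor. Let $\mathbf h=(H_j,H'_j)_{j\le2n}$. We look for variations of $\mathbf h$ that multiply $Z$ from the left.

For odd $j$ and Hermitian $S$, define the traceless matrix
$$\mathcal A_jS=X_j^\dagger S-\operatorname{tr}(X_j^\dagger S)\,\mathbb 1.$$
Put $t_1=\operatorname{tr}H_jS$ and $t_2=\operatorname{tr}H'_jS$. The Hermitian variations
$$\delta H_j=a^{-1}\big(X_j^\dagger SX_j-a^2t_1H_j-b^2t_2H_j'\big),\qquad\delta H_j'=a\,(t_2H_j-t_1H_j')$$
give $\delta X_j=\Delta X_j$, where $\Delta=\mathcal A_jS$. For each odd $l<j$, also vary
$$\delta X_l=\Delta X_l+X_l\Delta^\dagger,\qquad\delta X_{l+1}=-\Delta^\dagger X_{l+1}-X_{l+1}\Delta.$$
These are realized by applying the same formulas to the two GUE components, which stay Hermitian. Since $\delta(X_lX_{l+1})=[\Delta,X_lX_{l+1}]$, the total variation telescopes to $\delta Z=(\mathcal A_jS)Z$.

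For a traceless matrix $y$, take $S=\mathcal A_j^*y=(X_jy+y^\dagger X_j^\dagger)/2$ and sum these variations over odd $j$. We obtain a vector field $\mathcal By$, real linear in $y$, along which
$$\delta Z=(\Gamma y)Z,\qquad\Gamma=\sum_{j\text{ odd}}\mathcal A_j\mathcal A_j^*.\tag{16}$$

*Invertibility of $\Gamma$.* We have
$$\langle y,\Gamma y\rangle=\tfrac12\sum_{j\text{ odd}}\big(\|X_jy\|^2+\operatorname{Re}\operatorname{Tr}X_jyX_jy\big).$$
We use the following inequality of Haagerup and Thorbjørnsen [20], in the form given in [21]. For $N\times N$ matrices $B_j$ and independent $N\times N$ Ginibre matrices $G_j$,
$$\mathbb E\Big\|\sum_jB_j\otimes G_j\Big\|_{op}\le C\Big(\sum_j\|B_j\|_{op}^2\Big)^{1/2},$$
with an absolute constant $C$. The same bound holds for $\sum_jB_jG_j$, which has the law of $(\sum_jB_jB_j^\dagger)^{1/2}G_1$. Both bounds extend to elliptic matrices, which can be written as $\alpha G+\alpha'G^\dagger$ with $\alpha^2+\alpha'^2=1$.

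Let $\mathcal Q$ be a bilinear map and $\tilde{\mathbf h}$ an independent copy of $\mathbf h$. Jensen's inequality and a rotation of $(\mathbf h,\tilde{\mathbf h})$ by $\pi/4$ give the usual decoupling inequality
$$\mathbb E\|\mathcal Q(\mathbf h,\mathbf h)-\mathbb E\mathcal Q(\mathbf h,\mathbf h)\|_{op}\le2\,\mathbb E\|\mathcal Q(\mathbf h,\tilde{\mathbf h})\|_{op}.$$
Now $\mathbb EX_j^\dagger X_j=\mathbb 1$, and $\mathbb EX_jyX_j=0$ for traceless $y$. Hence both the matrix $\sum_{j\text{ odd}}X_j^\dagger X_j-n\mathbb 1$ and the map $y\mapsto\sum_{j\text{ odd}}X_jyX_j$ on traceless matrices have expected norm at most $C\sqrt n$. Fix an absolute constant $n$ such that $\Gamma\ge2$ with probability at least $3/4$.

*A cutoff.* Let $\mathcal G$ be the set on which $\Gamma\ge2$ and all GUE components have operator norm at most $3$. For large $N$ it has probability at least $1/2$. Choose a constant $\epsilon>0$ so that, within distance $3\epsilon$ of $\mathcal G$, we have $\Gamma\ge1$ and the norms are at most $4$.

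Let $\tau$ be a Lipschitz function of the distance to $\mathcal G$, decreasing from $1$ at distance $\epsilon$ to $0$ at distance $2\epsilon$. Gaussian isoperimetry gives $\mathbb P(\tau\ne1)\le e^{-cN}$. Multiply the law of $\mathbf h$ by $\tau^2$ and normalize. The matrix $Z$ remains invariant.

*The score.* Put $\mathcal V=\mathcal B\Gamma^{-1}$. By (16), integration by parts along $\mathcal V\Delta$ proves the identity in (3), with
$$\xi=N\mathcal V^*\mathbf h-\sum_e(\partial_e\mathcal V^*)e-2\tau^{-1}\mathcal V^*\nabla\tau.\tag{17}$$
Here $e$ runs over an orthonormal basis of the space of $\mathbf h$, which has dimension $4nN^2$. The operator $\mathcal V$ is bounded on the support of $\tau$, so the first term has norm $O(N^{3/2})$.

The second term is $\Gamma^{-1}$ applied to a matrix whose inner product with a traceless $y$ is, up to sign,
$$\sum_e\langle e,(\partial_e\mathcal B)y\rangle-\sum_e\langle\mathcal V^*e,(\partial_e\Gamma)y\rangle.\tag{18}$$
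Both $\mathcal By$ and $\Gamma y$ consist of boundedly many terms with bounded coefficients. Each term is a word in the GUE components, possibly multiplied by the normalized trace of another word, and contains $y$ or $y^\dagger$ exactly once. Its derivative is thus a sum of terms $PeP'$ and $\operatorname{tr}(Pe)P'$ with $\|P\|\|P'\|\le C\sqrt N\|y\|$.

For an orthonormal basis of Hermitian matrices, $\sum_e\|PeP'\|^2=\|P\|^2\|P'\|^2$ and $\sum_e|\operatorname{Tr}Pe|^2=\|P\|^2$. Therefore
$$\sum_e\big(\|(\partial_e\mathcal B)y\|^2+\|(\partial_e\Gamma)y\|^2\big)\le CN\|y\|^2.$$
By the Cauchy–Schwarz inequality, (18) is $O(N^{3/2}\|y\|)$.

Under the new law, the last term of (17) has mean square $O(e^{-cN})$, since the weight $\tau^2$ cancels its denominator. This proves (3) and completes the proof of Theorem 1. ∎

## IX. Short products

We begin with an obstruction to isotropy. For an elliptic matrix, $\mathbb E\,X\otimes X$ is $\kappa/N$ times the operator that exchanges the two tensor factors. So $e_2(Y)=\operatorname{Tr}\wedge^2Y$, a function of the spectrum, satisfies
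$$\mathbb E\,e_2(Y)=\binom N2\prod_{i=1}^m\Big(-\frac{\kappa_i}N\Big).\tag{19}$$
For $N\ge3$ its mean under $VY$ or $V'Y$ is zero. Since $|e_2(Y)|\le N^2\|Y\|_{op}^2$, fixed nonzero parameters give $d_{TV}(Y,VY)\ge cN^{-m}$. The exponent in Theorem 1 therefore has the correct order in $m$.

Two factors are not enough when $\kappa_1\kappa_2\ne0$. In that case $\operatorname{Tr}X_1X_2$ has a Gaussian limit whose square has mean $\kappa_1\kappa_2$, and this limit is not circularly symmetric.

*Proof of Theorem 3.* In this proof, Haar integrals and representations refer to $U(N)$. Let $\mathbb E_0$ denote the Ginibre expectation, and let $\ell_\kappa$ be the elliptic density relative to the Ginibre law.

In units in which the Ginibre law is standard, the elliptic covariance is $1+\kappa\mathcal J$, where $\mathcal JX=X^\dagger$. The relative densities of centered Gaussian laws with covariances $1+A$ and $1+B$ have inner product $\det(1-AB)^{-1/2}$. For $\ell_\kappa(X)$ and $\ell_\kappa(WX)$, the operator $AB$ is $X\mapsto\kappa^2WXW$. Thus
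$$f_\kappa(W):=\mathbb E_0\,\ell_\kappa(X)\ell_\kappa(WX)=\exp\sum_{j\ge1}\frac{\kappa^{2j}}j\operatorname{Re}(\operatorname{Tr}W^j)^2.\tag{20}$$

The Cauchy identity for Schur functions [22] gives $\int|\exp\sum_jc_j\operatorname{Tr}W^j|^2dW\le\exp\sum_jj|c_j|^2$. Average this over independent complex Gaussian $c_j$ of variance $p\kappa^{2j}/j$. For $p\kappa^2<1$ we obtain, uniformly in $N$,
$$\int f_\kappa^p\,dW\le\prod_{j\geq1}(1-p\kappa^{2j})^{-1}.\tag{21}$$

Let $U_1,\dots,U_m$ be independent Haar matrices, with $U_0=U_m$. Let $L$ be the relative density of the tuple $(U_{i-1}X_iU_i^\dagger)$, and $\bar L$ that of $(U_iX_i)$. The products of these tuples have the laws of $Y$ and $V'Y$. By (20),
$$\mathbb E_0L^2=\int\prod_if_{\kappa_i}(U_i^\dagger U_{i-1})\,dU=(f_{\kappa_1}*\cdots*f_{\kappa_m})(\mathbb 1).$$
Condition (4) allows us to choose $1<p_i<\kappa_i^{-2}$ with $\sum_i(1-1/p_i)\ge1$. Young's inequality and (21) then give $\mathbb E_0L^2\le C$.

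The function $\bar L$ is the orthogonal projection of $L$ onto the functions that are bi-invariant in every factor. Writing $f_\kappa=\sum_\lambda\hat f_\kappa(\lambda)\chi_\lambda$, we get
$$\mathbb E_0(L-\bar L)^2=\sum_{\lambda\ne0}d_\lambda^{2-m}\prod_i\hat f_{\kappa_i}(\lambda).\tag{22}$$

Put $l=\sum_\alpha|\lambda_\alpha|$. The Hermite expansion of $\ell_\kappa$ has the form $\sum_j\kappa^j\ell^{(j)}$, with $\ell^{(j)}$ of Hermite degree $2j$. So the coefficient of $\kappa^{2j}$ in $f_\kappa$ is a positive definite function. By (20) it involves only representations with $l\le2j$. Hence
$$0\le\hat f_\kappa(\lambda)\le\rho^l\hat f_{\kappa/\rho}(\lambda)\qquad(|\kappa|<\rho<1).$$
Choose $\rho$ so that the parameters $\kappa_i/\rho$ still satisfy the hypotheses. For a large constant $C_1$, the terms of (22) with $l>C_1\log N$ then sum to $O(N^{-2m})$.

Now let $l\le C_1\log N$. Odd $l$ do not contribute, since $f_\kappa$ is even. There are at most $4^l$ representations with a given $l$. Each has a weight with $l$ entries $\pm1$ and all other entries zero, so $d_\lambda\ge\binom Nl$. Counting invariants in tensor powers gives $\int|\chi_\lambda|^{2s}\le(sl)!$ for positive integers $s$. For a fixed large $s$, Hölder's inequality and (21) give $\hat f_{\kappa_i}(\lambda)\le C(sl)^{l/2}$. These terms therefore sum to at most
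$$C\sum_{2\le l\le C_1\log N}4^l(sl)^{ml/2}(l/N)^{(m-2)l}=O(N^{4-2m}).$$
This proves the upper bound.

For the lower bound, let $D$ be the conditional expectation of $L-\bar L$ given the spectrum of the product. Schur orthogonality gives $\mathbb E_0|e_2|^2=(1-1/N)^m$. Since $e_2$ is a polynomial of degree $2m$ in Gaussian variables, $\mathbb E_0|e_2|^4\le C$. By (19) and Hölder's inequality,
$$cN^{2-m}\le|\mathbb E_0De_2|\le C\|D\|_{L^1}^{1/2}\|D\|_{L^2}^{1/2}.$$
As $\|D\|_{L^2}\le CN^{2-m}$, we conclude that $\|D\|_{L^1}\ge cN^{2-m}$. ∎

## X. Eigenvalues and eigenvectors

*Proof of Corollary 4(a).* We show that $VY$ has exactly the law of $\Omega\Phi R\Omega^\dagger$. The argument compares the Schur and QR decompositions, in the spirit of [3].

By invariance of the factors, $Y$ has the law of $Q_m\cdots Q_1R_1\cdots R_m$. So $(R,\vartheta)$ is distributed as the triangular QR factor and the determinant phase of $VY$. The law of $VY$ is invariant under $SU(N)$ on both sides. Suppose first that it has a density $\rho$.

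With the eigenvalues $z_\alpha$ in uniformly random order, the Schur form $T$ has density proportional to $\rho(T)\prod_{\alpha<\beta}|z_\alpha-z_\beta|^2$. Choose the order instead with probability
$$\frac{\prod_\alpha r_\alpha^{2(N-\alpha)}}{\mathcal P(r)},\qquad\mathcal P(r)=\sum_{\pi\in S_N}\prod_\alpha r_{\pi(\alpha)}^{2(N-\alpha)},\qquad r_\alpha=|z_\alpha|.$$
This does not change the law of $\Omega T\Omega^\dagger$. In the coordinates $T=\Phi R$, the density becomes proportional to
$$\rho(\Phi R)\prod_\alpha r_\alpha^{2(N-\alpha)+1}\cdot\frac{\prod_{\alpha<\beta}|z_\alpha-z_\beta|^2}{\mathcal P(r)}.$$
The first factor depends on $\Phi$ only through $\det\Phi$. By the QR Jacobian, it is proportional to the density of $(R,\vartheta)$. The second factor is (5), normalized. Indeed, (5) has mean $\mathcal P(r)$ over all phases. It has the same mean at fixed determinant, because it is unchanged by a common rotation.

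In the general case, multiply $VY$ by an independent matrix with an $SU(N)$-bi-invariant density concentrated near $SU(N)$, and pass to the limit. This is allowed because the QR decomposition and the kernel (5) are continuous on invertible matrices. ∎

*Proof of Corollary 4(b).* Consider one factor, and put $n=\lfloor N^{3/5}\rfloor$. For $\alpha\le n$, let $x$ be its $\alpha$th column, and let $\Pi$ project onto the span of the preceding columns. The $\alpha$th diagonal entry of its triangular factor is $\|(1-\Pi)x\|$.

Form $\tilde x$ by replacing the first $\alpha$ entries of $x$ with new independent complex Gaussian variables of variance $1/N$. Then $\tilde x$ is independent of the preceding columns. The variables $N\|(1-\Pi)\tilde x\|^2$, for $\alpha\le n$, are therefore independent with laws $\mathrm{Gamma}(N-\alpha+1)$, exactly as for a Ginibre matrix.

Standard Gaussian norm bounds give the following, outside an event of probability smaller than any power of $N$:

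- $\|x\|^2-\|\tilde x\|^2=O(\sqrt n\log N/N)$.
- $\|\Pi\tilde x\|$, $\|x-\tilde x\|$ and the operator norm of the upper left $n\times n$ corner are $O(\sqrt{n/N})$.
- The first $n$ columns have least singular value at least $1/2$.

Since $x-\tilde x$ is supported on the first $n$ coordinates, $\|\Pi(x-\tilde x)\|=O(n/N)$. Hence the two squared distances differ by $O((n/N)^{3/2})=O(N^{-3/5})$.

For $\alpha>n$, the diagonal entry is at most the distance of column $\alpha$ from the span of the first $n-1$ columns. By permutation invariance, this distance has the law of the $n$th diagonal entry. So all these entries have square at most $1-n/(2N)$ with high probability. On the other hand $r_1=1+o(n/N)$ in probability. Thus $\max_\alpha r_\alpha$ is attained at some $\alpha\le n$ with probability tending to one. The same is true for the Ginibre product, for which the description in (a) is exact. The claim now follows from (a). ∎

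## XI. Conclusions

A product of at least $m_0$ complex elliptic matrices is isotropic in total variation, apart from its determinant phase, uniformly in the eccentricities. Up to a polynomially small error, its eigenvalues and eigenvectors are obtained from the Gram–Schmidt data of the separate factors and the phase law (5). The general mechanism uses only invariance, centering and a bound on Fisher information.

The constant $m_0$ given by the proof is large, and we have not computed it. We do not know whether three factors suffice when (4) fails, in particular for three GUE matrices. Real and quaternionic products are not treated here. The same approach would need versions of Proposition 5 for the orthogonal and symplectic groups.

## Appendix A: Proof of Proposition 5

Write $d=d_\lambda$ and $\eta=\theta^\beta$. Below, $\epsilon$ denotes quantities that tend to zero with $\delta$, uniformly in $N$ and $\lambda$.

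*Particles and holes.* Shift the highest weight so that $\lambda_{\lceil N/2\rceil}=0$. The set $\{\lambda_i+N-i\}$ is obtained from $\{0,\dots,N-1\}$ by removing $r$ holes $q_i$ and adding $r$ particles $p_i$. They form $r_+$ upper pairs and $r_-$ lower pairs,
$$(p_i,q_i)=(N-1+a_i,\ N-1-b_i)\qquad\text{or}\qquad(p_i,q_i)=(-a_i,\ b_i),$$
with $a_i\ge1$ and $0\le b_i<N/2$. On each side, list the $a_i$ and the $b_i$ in strictly decreasing order.

We have $\lambda_i\ge r_+$ for $i\le r_+$. Weyl's dimension formula gives $d\ge(1+r_+/N)^{r_+N/2}\ge e^{r_+^2/4}$, and similarly for $r_-$. Therefore $r\le4\sqrt\delta N$.

Define $c(p,q)$ by $x^p\equiv\sum_{q=0}^{N-1}c(p,q)x^q$ modulo the characteristic polynomial of $W$. Weyl's character formula becomes the Giambelli-type identity
$$\chi_\lambda(W)=\pm\det[c(p_i,q_j)]_{i,j\le r}.\tag{A1}$$

Put $u_a=a/(N+a)$ and $v_b=b/(N-b)$, and define
$$\mathsf h(a)=-N\log(1-u_a)-a\log u_a,\qquad\mathsf e(b)=N\log(1+v_b)-b\log v_b,$$
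with $\mathsf h(0)=\mathsf e(0)=0$. With $x_i=a_i+b_i$, let
$$T=\sum_i\big(\mathsf h(a_i)+\mathsf e(b_i)\big),\qquad \mathcal E=\sum_i\log B_i,\qquad B_i=\big(e(1+x_i/r)\big)^r.$$
Both $\log r!$ and $\sum_i\log(2+x_i)$ are $O(\mathcal E)$.

*The error term is small.* The function $\mathsf h(a)=N\log(1+a/N)+a\log(1+N/a)$ is increasing and concave. For $a\ge r$ we have
$$r\log\big(e(1+a/r)\big)\le\epsilon\,\mathsf h(a).$$
For $a\le\sqrt{rN}$ this follows from $\mathsf h(a)\ge\frac a2\log(N/r)$. For larger $a$ it follows from $\mathsf h(a)\ge N\log(1+a/N)\ge\frac12\sqrt{rN}$. Consequently $\log B_i\le\epsilon(\mathsf h(a_i)+\mathsf h(b_i)+2\mathsf h(r))$.

We have $\mathsf h(b)\le C\mathsf e(b)$ for $b\le N/2$. Each value occurs at most twice among the $a_i$, so at least half of them exceed $r/4$. This gives $r\mathsf h(r)\le8T$. Hence
$$\mathcal E\le\epsilon T.\tag{A2}$$

*Lower bound on the dimension.* For $W=\mathbb 1$, the $c(p,q)$ are Lagrange interpolation coefficients:
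$$c(p,q)=\frac{\prod_{j=0}^{N-1}(p-j)}{(p-q)\prod_{j\ne q}(q-j)}.$$
Thus
$$d=\prod_ia_i\binom{N-1+a_i}{a_i}\binom{N-1}{b_i}\cdot\frac{\prod_{i<j}|p_i-p_j||q_i-q_j|}{\prod_{i,j}|p_i-q_j|},$$
by Cauchy's determinant formula. Stirling's formula shows that the first product is $e^{T+O(\mathcal E)}$.

We bound the Cauchy factor from below, using $x_i^l/l!\le B_i$ for $l\le r$.

- The diagonal term for $i$ is $1/x_i\ge B_i^{-1}$.
- If $l$ indices follow $i$ on its own side, their pairs with $i$ contribute at least $(l!/x_i^l)^2\ge B_i^{-2}$.
- An upper index $i$ and a lower index $j$, with $D=q_i-q_j$, contribute
$$\frac{D(D+x_i+x_j)}{(D+x_i)(D+x_j)}\ge\frac D{D+x_i}.$$
For fixed $i$ the numbers $D$ are distinct positive integers. The product over $j$ is therefore at least $\binom{x_i+r}r^{-1}\ge B_i^{-1}$.

Together with (A2), these bounds give
$$\log d\ge T-C\mathcal E\ge(1-\epsilon)T.\tag{A3}$$

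*Upper bound on the entries.* Let $h_j$ and $e_j$ be the complete and elementary symmetric polynomials in the eigenvalues of $W$. For $0\le b\le N-1$, the entry $c(N-1+a,N-1-b)$ is, up to sign, the hook Schur function [22]
$$s_{(a,1^b)}=\sum_{j=0}^b(-1)^jh_{a+j}e_{b-j}=\sum_{j=1}^a(-1)^{j-1}h_{a-j}e_{b+j}.\tag{A4}$$
For $0<u<1$ and $0<v\le1$, put
$$M(u)=\max_{|z|=u}|\det(1-zW)|^{-1},\qquad M'(v)=\max_{|z|=v}|\det(1+zW)|.$$
Then $|h_j|\le M(u)u^{-j}$ and $|e_j|=|e_{N-j}|\le M'(v)v^{-j}$.

For an upper particle and an upper hole, use the first sum in (A4) if $v\le u$, and the second otherwise. For an upper particle and a lower hole, use the second sum with $b$ replaced by $N-1-b$. Lower particles reduce to these cases on replacing $W$ by $W^{-1}$. In all cases,
$$|c(p_i,q_j)|\le a_i(b_j+1)\,\inf_u\frac{M(u)}{u^{a_i}}\ \inf_v\frac{M'(v)}{v^{b_j}}.\tag{A5}$$
The choices $u=u_a$ and $v=v_b$ bound the two infima by $e^{\mathsf h(a)}$ and $e^{\mathsf e(b)}$. For $b=0$, let $v\to0$.

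*Use of the small trace.* The function $-\log(1+u^2-2uy)$ is convex in $y\in[-1,1]$. Bound it by its chord, and use the arithmetic–geometric mean inequality for $M'$. Since $|\operatorname{tr}W|\le\eta$, we get
$$M(u)\le(1-u^2)^{-N/2}\Big(\frac{1+u}{1-u}\Big)^{\eta N/2},\qquad M'(v)\le(1+2\eta v+v^2)^{N/2}.$$

Put $\sigma=1-\beta/4\ge3/4$. For $a\ge\theta N$, take $u=u_a^\sigma$. Then $u^2\le u_a$, and
$$\log\frac{1+u}{1-u}\le3u_a^{\sigma-1}\log\frac1{1-u_a},$$
as one checks separately for $u_a\le1/2$ and $u_a\ge1/2$. Also $\eta u_a^{\sigma-1}\le\theta^\beta(\theta/2)^{-\beta/4}\le1/6$ for small $\delta$. Hence $M(u)\le(1-u_a)^{-\sigma N}$, and the first infimum in (A5) is at most $e^{\sigma\mathsf h(a)}$.

For $b\ge\theta N$, take $v=v_b^\sigma$. In the same way, $M'(v)\le(1+\frac32v_b)^{N/2}\le(1+v_b)^{\sigma N}$. The second infimum is then at most $e^{\sigma\mathsf e(b)}$.

Each value occurs at most twice among the $a_i$, and at most twice among the $b_i$. So the terms of $T$ with argument below $\theta N$ sum to at most
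$$C\theta N\,\mathsf h(\theta N)\le C\theta^2N^2\log(e/\theta)\le\epsilon\log d.$$
Expand the determinant (A1) and use (A5), (A2) and (A3). We obtain
$$\log|\chi_\lambda(W)|\le\sigma T+C\mathcal E+\epsilon\log d\le(1-\beta/4+\epsilon)\log d.$$
For small $\delta$ this proves the proposition. ∎

## References

[1] G. Akemann and Z. Burda, J. Phys. A **45**, 465201 (2012).

[2] D.-Z. Liu and Y. Wang, arXiv:1411.2787.

[3] M. Kieburg and H. Kösters, Random Matrices Theory Appl. **5**, 1650015 (2016).

[4] Z. Burda, R. A. Janik and B. Waclaw, Phys. Rev. E **81**, 041132 (2010).

[5] S. O'Rourke, D. Renfrew, A. Soshnikov and V. Vu, J. Stat. Phys. **160**, 89 (2015).

[6] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006), Lecture 15.

[7] P. Bousseyroux and M. Potters, arXiv:2609.03618.

[8] Z. Burda, B. J. Spisak and P. Vivo, *Eigenvector statistics of the product of Ginibre matrices*, arXiv:1610.09184.

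[9] J. R. Ipsen, *Products of Independent Gaussian Random Matrices*, arXiv:1510.06128.

[10] P. Diaconis and M. Shahshahani, Z. Wahrsch. Verw. Gebiete **57**, 159 (1981).

[11] A. J. Stam, Information and Control **2**, 101 (1959).

[12] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006).

[13] M. Larsen and A. Shalev, Invent. Math. **174**, 645 (2008).

[14] A. Montanari, D. Reichman and O. Zeitouni, arXiv:1411.6149.

[15] E. Kostlan, Linear Algebra Appl. **162–164**, 385 (1992).

[16] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[17] T. Jiang and Y. Qi, J. Theoret. Probab. **30**, 326 (2017).

[18] R. Guralnick, M. Larsen and C. Manack, Proc. Amer. Math. Soc. **140**, 1823 (2012).

[19] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).

[20] U. Haagerup and S. Thorbjørnsen, Doc. Math. **4**, 341 (1999).

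[21] G. Pisier, Israel J. Math. **203**, 223 (2014).

[22] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chap. I.
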